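# A short proof of the primal-dual stability theorem in continuous linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the linear optimization problems with a fixed finite number of variables whose constraints depend continuously on an index in a fixed compact Hausdorff space. Goberna and Todorov determined which of them keep their duality state under uniformly small perturbations of all the data. They also determined the states in which these stable problems are dense, and proved that they form an open dense subset of the data space. We give a short proof of all these assertions, for finite and infinite index sets at once. Beyond weak duality, compactness and linear algebra, it uses only the separation theorem in Euclidean space and Urysohn's lemma.

**Keywords** linear programming · linear semi-infinite programming · duality states · stability

## 1 Introduction

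Fix an integer $n\ge 1$ and a non-empty compact Hausdorff space $T$. Each triple $\pi=(a,b,c)$ in the *space of parameters*
$$\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n,$$
which carries the supremum norm, defines a primal problem and its Haar dual:
$$
\begin{aligned}
P:\ &\text{Min } c'x &&\text{s.t. } a_t'x\ge b_t,\ t\in T,\\
D:\ &\text{Max } \sum_{t\in T}\lambda_tb_t &&\text{s.t. } \sum_{t\in T}\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)}.
\end{aligned}
$$
Here $\mathbb R_+^{(T)}$ consists of the non-negative functions on $T$ with finite support. Finite $T$ gives linear programming (LP), and infinite $T$ gives continuous linear semi-infinite programming (LSIP).

Each of the two problems is inconsistent (IC), has a finite optimal value (B), or is unbounded (UB). Feasible solutions satisfy the weak duality inequality $c'x=\sum_t\lambda_ta_t'x\ge\sum_t\lambda_tb_t$. Hence $\Pi$ splits into the six *duality states* of Diagram 1, some of which may be empty.

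| $D\backslash P$ | IC | B | UB |
|---|---|---|---|
| **IC** | $\Pi_4$ | $\Pi_5$ | $\Pi_2$ |
| **B** | $\Pi_6$ | $\Pi_1$ | |
| **UB** | $\Pi_3$ | | |

Diagram 1

Thus $\pi\in\Pi_1$ means that both problems are consistent, $\pi\in\Pi_2$ that $P$ is unbounded, and $\pi\in\Pi_3$ that $D$ is unbounded. A parameter is *primal-dual stable* if it is an interior point of its own state.

The systematic study of duality states goes back to [2]. Robinson [11] characterized the linear programs that remain solvable, together with their duals, under small perturbations. Renegar [10] developed a quantitative perturbation theory, and Dunagan, Spielman and Teng [3] bounded the probability that a randomly perturbed linear program is nearly ill-posed. In continuous LSIP, the interior of $\Pi_1$ and its density in $\Pi_1$ were studied by Todorov [13]. The result for all six states is due to Goberna and Todorov [8, Theorems 1 and 2]. Related partitions and parameter spaces are treated in [1], [6], [7] and [9], whose proofs we have not examined. We compare our argument with that of [8], the only complete proof known to us.

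That proof imports four characterizations of stable consistency and inconsistency from [4], [5] and [14], and a density theorem from [13]. It describes each of the six states by means of moment cones, using the existence theorem and the non-homogeneous Farkas lemma. It also needs a closedness criterion for these cones, and an approximation lemma built from Carathéodory's theorem, a basis completion and a sequence of rotations. The three states with empty interior are handled one at a time. Density in $\Pi$ then requires further case distinctions, which differ between LP and LSIP.

The present proof uses none of these ingredients. There are two main changes.

First, we exhibit open sets $U_i\subset\Pi_i$, $i=1,2,3$, and show that their union is dense by adding small constants to the data. It follows at once that $\Pi_4$, $\Pi_5$ and $\Pi_6$ have empty interior, so these states never have to be analyzed.

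Second, to bring a point into the interior of a cone we move the point as well as the generators. One explicit formula then suffices, and it applies whether or not the cone is closed.

The conditions defining the sets $U_i$ are those of [8]. We also take three devices from that paper: translating the constraints along a separating vector, using Urysohn's lemma to raise the dimension of a cone, and the scaling $(c/\rho,1)\to(0_n,1)$.

Section 2 fixes the notation and proves one lemma on cones. Section 3 proves the theorem.

## 2 Preliminaries

We write $0_p$ for the origin of $\mathbb R^p$, $e_1,\dots,e_p$ for its canonical basis, and $e:=e_1+\dots+e_p$. Unit vectors refer to the Euclidean norm. Interior and closure are denoted by $\operatorname{int}$ and $\operatorname{cl}$. Vectors and scalars are identified with constant functions on $T$, so that $a+y$ is the function $t\mapsto a_t+y$. For $f\in\mathcal C(T)^p$ let
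$$\operatorname{cone}f:=\Big\{\sum_{t\in T}\lambda_tf_t \ \Big|\ \lambda\in\mathbb R_+^{(T)}\Big\}.$$
The *first* and *second moment cones* of $\pi$ are $M:=\operatorname{cone}a\subset\mathbb R^n$ and $N:=\operatorname{cone}(a,b)\subset\mathbb R^{n+1}$. So $D$ is consistent exactly when $c\in M$, and it has a feasible solution of value $\rho$ exactly when $(c,\rho)\in N$.

A *Slater point* of $\pi$ is an $x\in\mathbb R^n$ with $a_t'x>b_t$ for all $t\in T$. Let $S$ be the set of parameters that have one, that is, those satisfying the *Slater condition*. A positive continuous function on $T$ has a positive minimum, and so stays positive under uniformly small perturbations. In particular, $S$ is open.

We use two textbook results, in the following form.

*Separation theorem* ([12, Section 11], applied to the convex cone $\operatorname{cone}f$). We have $z\notin\operatorname{int}\operatorname{cone}f$ if and only if some unit vector $y$ satisfies
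$$z'y\le 0\le f_t'y\quad\text{for all }t\in T. \tag{1}$$
If $z\notin\operatorname{cl}\operatorname{cone}f$, then $y$ can be chosen with $z'y<0$.

*Urysohn's lemma* ([15, Section 15], applied to each coordinate). Given distinct $t_1,\dots,t_p\in T$, there is $g\in\mathcal C(T)^p$ with $g_{t_i}=e_i$ for $i=1,\dots,p$.

Part (i) of the next lemma is [8, Lemma 1(i)], proved here directly. Part (ii) takes the place of [8, Lemma 1(iii)].

**Lemma 1** *Let $G_p:=\{(f,z)\in\mathcal C(T)^p\times\mathbb R^p\mid z\in\operatorname{int}\operatorname{cone}f\}$.*

*(i) $G_p$ is open.*

*(ii) If $|T|<p$, then $G_p=\emptyset$. If $|T|\ge p$ and $z\in\operatorname{cl}\operatorname{cone}f$, then $(f,z)\in\operatorname{cl}G_p$.*

*Proof* (i) Let $(f^r,z^r)\notin G_p$ converge to $(f,z)$, and choose unit vectors $y^r$ satisfying (1) for $(f^r,z^r)$. Any cluster point of $(y^r)$ is a unit vector satisfying (1) for $(f,z)$. Hence $(f,z)\notin G_p$.

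(ii) Fewer than $p$ vectors lie in a proper subspace of $\mathbb R^p$, which gives the first claim. For the second, since $\operatorname{cl}G_p$ is closed, we may assume that $z=\sum_t\lambda_tf_t$ with $\lambda\in\mathbb R_+^{(T)}$. Take distinct $t_1,\dots,t_p\in T$ and $g$ as in Urysohn's lemma, and put
$$f^\varepsilon:=f+\varepsilon g,\qquad z^\varepsilon:=\sum_{t\in T}\lambda_tf^\varepsilon_t+\varepsilon\sum_{i=1}^pf^\varepsilon_{t_i}.$$
The matrix with columns $f^\varepsilon_{t_i}$ is $A+\varepsilon I$, where $A$ has columns $f_{t_i}$. It is invertible for all small $\varepsilon>0$, because $A$ has finitely many eigenvalues. For such $\varepsilon$, the set
$$\sum_{t\in T}\lambda_tf_t^\varepsilon+(A+\varepsilon I)\big(\operatorname{int}\mathbb R^p_+\big)$$
is open and lies in $\operatorname{cone}f^\varepsilon$. It contains $z^\varepsilon$, since $\varepsilon e\in\operatorname{int}\mathbb R^p_+$. Thus $(f^\varepsilon,z^\varepsilon)\in G_p$, and $(f^\varepsilon,z^\varepsilon)\to(f,z)$ as $\varepsilon\downarrow0$. ∎

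## 3 Primal-dual stability in linear programming and continuous LSIP

Define
$$
\begin{aligned}
U_1&:=\{\pi\in S\mid c\in\operatorname{int}M\},\\
U_2&:=\{\pi\in\Pi\mid \text{some } y\in\mathbb R^n \text{ satisfies } c'y<0<a_t'y \text{ for all } t\in T\},\\
U_3&:=\{\pi\in\Pi\mid (0_n,1)\in\operatorname{int}N\}.
\end{aligned}
$$

**Lemma 2** *$U_i\subset\operatorname{int}\Pi_i$ for $i=1,2,3$.*

*Proof* The set $U_2$ is open for the same reason as $S$. The sets $U_1$ and $U_3$ are open by Lemma 1(i) and the openness of $S$. It remains to check that $U_i\subset\Pi_i$.

If $\pi\in U_1$, both problems are consistent.

If $\pi\in U_2$, then $\min_ta_t'y>0$ and $b$ is bounded, so $\rho y$ is feasible for all large $\rho$. As $c'y<0$, the problem $P$ is unbounded.

If $\pi\in U_3$, then for all large $\rho$ we have $(c/\rho,1)\in N$, that is, $(c,\rho)\in N$. Hence $D$ is unbounded. ∎

**Lemma 3** *(i) If $c\notin\operatorname{int}M$, then $\pi\in\operatorname{cl}U_2$.*

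*(ii) If $\pi\notin U_3$, then $\pi\in\operatorname{cl}S$.*

*Proof* (i) By (1), some unit vector $y$ satisfies $c'y\le0\le a_t'y$ for all $t$. The same $y$ shows that $(a+\varepsilon y,\,b,\,c-\varepsilon y)\in U_2$ for every $\varepsilon>0$.

(ii) By (1), applied to $f=(a,b)$ and $z=(0_n,1)$, there is a unit vector $(x,-\eta)$ with $\eta\ge0$ and $a_t'x-\eta b_t\ge0$ for all $t$. For $\varepsilon>0$ put $(a^\varepsilon,b^\varepsilon):=(a,b)+\varepsilon(x,-\eta)$. Then
$$(a^\varepsilon_t)'x-\eta b^\varepsilon_t\ge\varepsilon\quad\text{for all }t\in T.$$
Since $b^\varepsilon$ is bounded, the left-hand side stays positive when $\eta$ is replaced by $\eta+\delta$ with $\delta>0$ small. So $x/(\eta+\delta)$ is a Slater point of $(a^\varepsilon,b^\varepsilon,c)$, and this parameter tends to $\pi$ as $\varepsilon\downarrow0$. ∎

For finite $T$, the next result is [8, Theorem 1]. For infinite $T$ the conditions on $|T|$ hold automatically, and it is [8, Theorem 2].

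**Theorem 1** (Goberna and Todorov) *Let $T$ be a non-empty compact Hausdorff space and let $n\ge1$.*

*(i) $\operatorname{int}\Pi_1=U_1$, the set of parameters that satisfy the Slater condition and $c\in\operatorname{int}M$. This set is dense in $\Pi_1$ if and only if $|T|\ge n$.*

*(ii) $\operatorname{int}\Pi_2=U_2$, the set of parameters for which some $y\in\mathbb R^n$ satisfies $c'y<0<a_t'y$ for all $t\in T$. This set is dense in $\Pi_2$.*

*(iii) $\operatorname{int}\Pi_3=U_3$, the set of parameters with $(0_n,1)\in\operatorname{int}N$. This set is dense in $\Pi_3$ if and only if $|T|\ge n+1$.*

*(iv) $\Pi_4$, $\Pi_5$ and $\Pi_6$ have empty interior.*

*(v) The set of primal-dual stable parameters is open and dense in $\Pi$.*

*Proof* By Lemma 2, the equalities in (i)–(iii) only require $\operatorname{int}\Pi_i\subset U_i$.

(i) Let $\pi\in\operatorname{int}\Pi_1$. For small $\varepsilon>0$ the primal problem of $(a,b+\varepsilon,c)$ has a feasible point, and this is a Slater point of $\pi$. For all $\tilde c$ near $c$ the dual problem of $(a,b,\tilde c)$ is consistent, so $c\in\operatorname{int}M$. Thus $\pi\in U_1$.

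Now let $|T|\ge n$ and $\pi\in\Pi_1$. Since $c\in M$, Lemma 1(ii) gives pairs $(a^r,c^r)\in G_n$ converging to $(a,c)$. Since $P$ is consistent, $(a,b-\varepsilon,c)$ lies in the open set $S$ for each $\varepsilon>0$. Hence $(a^r,b-\varepsilon,c^r)\in U_1$ for large $r$. Letting $r\to\infty$ and then $\varepsilon\downarrow0$ gives $\pi\in\operatorname{cl}U_1$. If instead $|T|<n$, then $U_1=\emptyset$ by Lemma 1(ii), whereas $(0_n,0,0_n)\in\Pi_1$.

(ii) Let $\pi\in\operatorname{int}\Pi_2$, and fix $\varepsilon>0$ with $(a+\varepsilon c,b,c)\in\operatorname{int}\Pi_2$. For all $\tilde c$ near $c$ the dual problem of $(a+\varepsilon c,b,\tilde c)$ is inconsistent, so $c\notin\operatorname{cl}\operatorname{cone}(a+\varepsilon c)$. Separation gives $y$ with $c'y<0\le(a_t+\varepsilon c)'y$ for all $t$. Then $a_t'y\ge-\varepsilon c'y>0$, and $\pi\in U_2$.

Every $\pi\in\Pi_2$ has $c\notin M$, and so belongs to $\operatorname{cl}U_2$ by Lemma 3(i).

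(iii) The open set $\operatorname{int}\Pi_3$ is disjoint from $S$, hence from $\operatorname{cl}S$. By Lemma 3(ii), it is contained in $U_3$.

Now let $|T|\ge n+1$ and $\pi\in\Pi_3$. Since $D$ is unbounded, $(c/\rho,1)\in N$ for arbitrarily large $\rho$, so $(0_n,1)\in\operatorname{cl}N$. Lemma 1(ii) gives $(a^r,b^r)\to(a,b)$ and $z^r\to(0_n,1)$ with $z^r\in\operatorname{int}\operatorname{cone}(a^r,b^r)$. The last coordinate of $z^r$ tends to $1$. Dividing by it, we may assume that $z^r=(u^r,1)$ with $u^r\to0_n$. The linear automorphism $(v,\beta)\mapsto(v-\beta u^r,\beta)$ of $\mathbb R^{n+1}$ sends $z^r$ to $(0_n,1)$, and maps $\operatorname{cone}(a^r,b^r)$ onto the second moment cone of
$$\pi^r:=(a^r-b^ru^r,\ b^r,\ c).$$
Therefore $\pi^r\in U_3$, and $\pi^r\to\pi$. If instead $|T|\le n$, then $U_3=\emptyset$ by Lemma 1(ii), whereas $(0_n,1,0_n)\in\Pi_3$.

(iv) Let $\Omega:=U_1\cup U_2\cup U_3$. Lemma 3(i) gives $S\subset U_1\cup\operatorname{cl}U_2$. Together with Lemma 3(ii), this yields
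$$\Pi=U_3\cup\operatorname{cl}S\subset\operatorname{cl}\Omega. \tag{2}$$
The sets $\Pi_4$, $\Pi_5$ and $\Pi_6$ do not meet the dense set $\Omega$, so their interiors are empty.

(v) By (i)–(iv), the set of primal-dual stable parameters is the open set $\Omega$, which is dense by (2). ∎

In [8], the density assertion in (iii) for infinite $T$ is referred back to the finite case, where the argument starts from $(0_n,1)\in N$. The following example shows that this can fail on $\Pi_3$, which is why Lemma 1(ii) is stated for the closure of the cone.

*Example 1* Let $T=[0,1]$, $a_t=t^2e_1$, $b_t=t$ and $c=e_1$. Placing the weight $t^{-2}$ on a single index $t>0$ gives a dual feasible solution of value $1/t$, so $\pi\in\Pi_3$. On the other hand, $\sum_t\lambda_ta_t=0_n$ with $\lambda\in\mathbb R_+^{(T)}$ forces $\lambda_t=0$ for all $t>0$, and then $\sum_t\lambda_tb_t=0$. Hence $(0_n,1)\notin N$.
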